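# Two Layers per Exchange: The Communication Cost of a Fusion Center's Graph Attention Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated graph models for doctor recommendation are judged against a fictitious fusion center that holds the records of every hospital. We ask what it costs the hospitals to compute that center's embeddings themselves. Consider a heterogeneous graph attention network with $L$ layers of width $d$, evaluated to accuracy $\epsilon$, and call a network-wide round of messages an exchange. With $r$ exchanges, $L/2\le r\le L$, the optimal cost is
$$\Theta\big(Ld\log(1/\epsilon)+(L-r)\,d/\sqrt\epsilon\big)$$
bits per doctor or service node. Each exchange saved therefore costs $\Theta(d/\sqrt\epsilon)$ bits, a price that does not grow with the number $n$ of patients per hospital. With fewer than $L/2$ exchanges, the messages must in the worst case reveal $\Omega(dn)$ bits about the records. The bounds hold on every connected hospital network and for randomized protocols. The square root comes from the LeakyReLU kink. If the kink is smoothed, the second term disappears, whereas GATv2 and dot-product attention pay $\Omega(dn)$ bits for every exchange saved.

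## 1 Introduction

An electronic health record (EHR) graph links patients to doctors and medical services. Bi et al. [1] recommend doctors with a heterogeneous version (HGAT) of the graph attention network [2]. Each hospital evaluates the model on its own graph, and the hospitals train common parameters by gradient tracking. In their experiments, the result comes close to that of a fusion center using the whole graph.

Agreement on the parameters does not make these two models equal. At the fusion center, a doctor node attends to patients of all hospitals, and its embedding flows back to those patients in the next layer. This paper determines how many rounds and bits are needed to reproduce that computation while the records stay where they are.

The standard method spends one exchange per layer. Once the query is known, each party sends its part of the softmax numerator and denominator (see, e.g., [5]). FedGCN [3] saves communication by aggregating features before training, which relies on fixed aggregation weights. FedGAT [4] extends this to the first attention layer by a Chebyshev expansion. Its messages remain valid throughout training, but their size grows polynomially with the degree, the analysis assumes bounded weights, and later layers share the embeddings of individual nodes. Summaries that answer all queries have also been studied for dot-product attention [6, 7]. There, the construction of [6] keeps $O(\sqrt d\,e^{\rho+o(\rho)}/\epsilon)$ keys for queries of norm $\rho$, and the exponential dependence is necessary for such subsets. We know of no earlier tradeoff between rounds and bits for graph attention.

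Our protocol starts from the observation of Brody et al. [8] that a GAT score depends on the query through a single scalar. We combine it with the entropy bound for convex functions [9], proved by adaptive bisection as in [10]. Our lower bound is of pointer-chasing type. The classical results [11, 12, 13] price the loss of one round, and they have been transferred to networks before [14]. We need a bound that grows linearly with both the number of rounds saved and the length of an entry. To get it, we choose addresses by hashing, as Chung et al. [15] do in a random-oracle model. We remove the oracle with an argument in the style of two-source extractors [16].

The contributions are as follows.

- Any set of neighbors has a summary of $O(d/\sqrt\epsilon)$ bits, plus two scale factors, that answers every query to an HGAT head. Summaries from different hospitals can be added.
- These summaries let the hospitals advance two layers in one exchange.
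- The resulting tradeoff is optimal up to constants that do not depend on $L$, $d$, $n$ or $\epsilon$. Going faster forces disclosure proportional to the number of patients.
- The same arguments show how the tradeoff changes for other attention scores.

## 2 Fusion Center Emulation Using EHR

### 2.1 Data Partition

**Definition 1 (Partitioned EHR graph).** The doctor and service nodes are *shared*: their features and the edges among them are known to all $m\ge2$ hospitals. Each patient node belongs to one hospital, which alone knows its features and edges. No edge joins patients of different hospitals.

Thus any service–service or doctor–service edges derived from the records are assumed to have been pooled. Write $\mathcal N_i$ for the set of nodes to which $i$ attends. If neighbors are sampled, as in [1], we fix the outcome of the sampling.

### 2.2 Heterogeneous Graph Attention

Fix the LeakyReLU slope $\beta\in(0,1/2]$, and put
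$$\kappa(y)=\exp(\mathrm{LeakyReLU}(y))=\max\{e^{\beta y},e^{y}\}.$$
A head of width $d'$ maps the state of each node $i$ to a query score $u_i\in\mathbb R$, a key score $v_i\in\mathbb R$ and a value $z_i\in[0,1]^{d'}$. It also has an offset $V_{\tau\tau'}\in\mathbb R$ for each pair of node types. Its output at node $i$ is
$$
A_i=\frac{\sum_{j\in\mathcal N_i}\kappa(u_i+v_j+V_{\tau_i\tau_j})\,z_j}{\sum_{j\in\mathcal N_i}\kappa(u_i+v_j+V_{\tau_i\tau_j})},\tag{1}
$$
with $A_i=0$ if $\mathcal N_i$ is empty. This is the attention of [1], normalized to sum to one and with values rescaled to the unit cube.

The widths of the heads in a layer sum to at most $d$. The new state of a node is a function of its old state and its head outputs. All node-wise maps are arbitrary, so the upper bounds cover the linear maps of [1]. The lower bounds use node-wise ReLU networks of size polynomial in $L$, $d$ and $n$.

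**Definition 2 ($\epsilon$-execution).** An $\epsilon$-execution is a run of the $L$ layers on the whole graph in which every head output may be perturbed by at most $\epsilon$ in each coordinate.

This is a backward error guarantee. If the node-wise maps are Lipschitz, it gives an $O(\epsilon)$ error in the final states, with a constant independent of the graph.

### 2.3 Communication

The hospitals form a connected undirected network of diameter $\delta$, and all of them know the model. In one *step*, each hospital sends a message of prescribed length to each of its neighbors. An *exchange* takes $\delta$ steps and delivers one message from every hospital to all others along shortest-path trees.

**Definition 3 (Emulation).** A protocol emulates the fusion center if each hospital outputs the final states of the shared nodes and of its own patients, all taken from one $\epsilon$-execution. A randomized protocol may use public and private coins, and must succeed with probability at least $2/3$ on every input.

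These states are the ones a hospital needs to rank doctors for its patients. Throughout, $\log$ has base 2 and $\mathrm I(\cdot\,;\cdot)$ denotes mutual information in bits.

## 3 Two-Layer Exchange for Graph Attention

### 3.1 Attention Summary

Fix a head, a shared node $i$, and the patients of one hospital in $\mathcal N_i$. Absorb the type offsets into the key scores and write $\tilde z_j=(1,z_j)$. The hospital's contribution to (1) is
$$N(u)=\sum_j\kappa(u+v_j)\,\tilde z_j,$$
whose coordinate $N_0(u)$ is its part of the denominator. Let
$$P=\sum_je^{\beta v_j},\qquad Q=\sum_je^{v_j},\qquad p_j=e^{\beta v_j}/P,\qquad p'_j=e^{v_j}/Q.$$
Then
$$
N(u)=\Gamma(Pe^{\beta u},Qe^{u}),\qquad\text{where}\quad \Gamma(\xi,\zeta)=\sum_j\max\{\xi p_j,\zeta p'_j\}\,\tilde z_j.\tag{2}
$$
The function $\Gamma$ is homogeneous, so it is determined by $g(s)=\Gamma(1-s,s)$ on $[0,1]$. Since $p$ and $p'$ are probability vectors, each coordinate of $g$ is convex and 1-Lipschitz, whatever the number of patients or the size of their scores.

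**Theorem 1 (Attention summary).** *Consider at most $n$ neighbors with $|v_j|\le\Lambda$ and $z_j\in[0,1]^{d'}$, and let $0<\theta\le1/2$. There is a message of*
$$O\big(d'/\sqrt\theta+\log(2+\Lambda+\ln n)\big)$$
*bits that determines a function $\hat N$ with*
$$\|\hat N(u)-N(u)\|_\infty\le\theta N_0(u)\quad\text{for all }u\in\mathbb R.\tag{3}$$
*For a single query known to both sides, $d'/\sqrt\theta$ can be replaced by $d'\log(1/\theta)$.*

We call these messages the *full summary* and the *point summary*. Guarantee (3) is preserved under addition.

### 3.2 Decentralized Emulation

Suppose that all states of layer $\ell$ have been computed. A hospital can advance its patients to layer $\ell+1$ without help. It therefore already knows the keys and values that they contribute to layer $\ell+2$. Only the queries of the shared nodes are missing, and a full summary does not need them.

**Algorithm 1: Emulation with at most $r\ge\lceil L/2\rceil$ exchanges**

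Set $\ell=0$ and $\theta=\epsilon/4$, and write $y_+=\max\{y,0\}$. Run $(L-r)_+$ double phases and then $L-2(L-r)_+$ single phases. In each phase, every hospital does the following.

1. Compute the states of its patients at layer $\ell+1$.
2. For each shared node, form a point summary for every head of layer $\ell+1$. In a double phase, also form a full summary for every head of layer $\ell+2$.
3. Send the summaries in one exchange.
4. Compute the shared states at layer $\ell+1$. For each head, add the decoded summaries of all hospitals, including its own, to the exact contribution of the shared neighbors. Then divide by coordinate 0.
5. In a double phase, compute the shared states at layer $\ell+2$ in the same way, using the queries that are now known. Then advance its patients to layer $\ell+2$.
6. Increase $\ell$ by the number of layers completed.

**Assumption 1.** Each hospital has at most $n$ patients, and the model always satisfies $|v_j+V_{\tau_i\tau_j}|\le1/\epsilon$.

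The score bound is used only to write down $P$ and $Q$. Queries are unrestricted.

Let $\mathsf C(T)$ be the least total number of bits, per shared node, that suffices for emulation in $T$ steps. The worst case is taken over graphs and models with $L$ layers of width $d$ that satisfy Assumption 1.

**Theorem 2 (Cost of the fusion center).** *There are $\epsilon_0(\beta)>0$ and an absolute constant $C_0$ with the following property. Suppose that*
$$\epsilon\le\epsilon_0,\qquad \epsilon^{-1/2}\le n\le\exp(\epsilon^{-1/3}),\qquad d\ge C_0\log(Ln),$$
*and put $r=\lfloor T/\delta\rfloor$. On every connected hospital network:*

*(a) If $r\ge\lceil L/2\rceil$, then*
$$\mathsf C(T)=\Theta\Big(Ld\log\frac1\epsilon+(L-r)_+\frac d{\sqrt\epsilon}\Big),$$
*and Algorithm 1 attains this bound deterministically.*

*(b) If $r<\lceil L/2\rceil$, then*
$$\mathsf C(T)=\Omega\big((\lceil L/2\rceil-r)\,dn\big).$$
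*Moreover, there is an instance with one shared node and independent random records of $O(Ld)$ bits on which the transcript of every emulating protocol has this much mutual information with the records.*

*The constants in the lower bounds are absolute. The constant in the upper bound is $O(m^2)$.*

For fixed $L$, part (b) says that the messages disclose a constant fraction of all patient data, measured as Shannon information. The proofs are in the appendix.

### 3.3 Training

The backward pass can also advance two layers per exchange, and it needs no full summaries.

**Proposition 3.** *Let the states lie in $\mathbb R^p$ and the node-wise maps be differentiable. Let the loss be a sum over hospitals of differentiable functions of their outputs. Freeze the perturbations in the execution found by Algorithm 1, and fix a derivative for LeakyReLU at 0. After $\lceil L/2\rceil$ further exchanges, the hospitals hold vectors whose sum is the fusion center's back-propagated gradient for that execution. Each hospital contributes $O(L(p+d))$ real numbers per shared node to these exchanges.*

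## 4 Case Study

This section applies the theorems to the configuration of [1]. It reports no experiments.

### 4.1 The Six-Region Network

The model of [1] has $L=4$ layers. Its consensus matrix is supported on the path 5–1–2–6–4–3, so $\delta=5$. Table 1 gives the resulting thresholds.

**Table 1.** Cost of emulation for four layers on the six-region path.

| Steps $T$ | Double phases | Bits per shared node |
|---|---|---|
| $T\ge20$ | 0 | $\Theta(d\log(1/\epsilon))$ |
| $15\le T\le19$ | 1 | $\Theta(d/\sqrt\epsilon)$ |
| $10\le T\le14$ | 2 | $\Theta(d/\sqrt\epsilon)$ |
| $T\le9$ | not applicable | $\Omega(dn)$ |

The bit counts are asymptotic. Full summaries help when a node has many more than $\epsilon^{-1/2}$ neighbors in one hospital, as a common service may. We claim no saving at the scale of [1], where a region has at most 207 patients.

### 4.2 Comparisons with Other Attention Scores

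The *smoothed* score replaces $\mathrm{LeakyReLU}(y)$ by $\ln(e^{\beta y}+e^y)$, which differs from it by at most $\ln2$.

**Corollary 4.** *In the parameter range of Theorem 2, let $\lceil L/2\rceil\le r<L$. Then the costs in Table 2 hold. The last row needs only queries and keys of dimension $O(\log n)$.*

**Table 2.** Cost of saving $L-r$ exchanges.

| Attention score | Bits per shared node |
|---|---|
| Smoothed | $\Theta(Ld\log(1/\epsilon))$ |
| GAT or HGAT | $\Theta(Ld\log(1/\epsilon)+(L-r)d/\sqrt\epsilon)$ |
| GATv2 [8] or dot product | $\Omega((L-r)dn)$ |

## 5 Conclusion

Hospitals can compute the fusion center's HGAT in half as many exchanges as it has layers. Each exchange saved costs $\Theta(d/\sqrt\epsilon)$ bits per shared node. Any further saving requires, in the worst case, disclosure proportional to the number of patients.

The results have three limitations. The summaries depend on the current parameters, they carry no differential privacy guarantee, and the lower bounds use nonlinear node-wise maps. We leave open whether the lower bounds persist when each layer has only one linear map and one activation.

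## References

[1] L. Bi, Y. Wang, F. Zhang, Z. Liu, Y. Cai, E. Zhao. FD-GATDR: A federated-decentralized-learning graph attention network for doctor recommendation using EHR. arXiv:2207.05750, 2022.

[2] P. Veličković, G. Cucurull, A. Casanova, A. Romero, P. Liò, Y. Bengio. Graph attention networks. ICLR, 2018.

[3] Y. Yao, W. Jin, S. Ravi, C. Joe-Wong. FedGCN: Convergence-communication tradeoffs in federated training of graph convolutional networks. NeurIPS, 2023.

[4] S. Ambekar, Y. Yao, R. Li, C. Joe-Wong. FedGAT: A privacy-preserving federated approximation algorithm for graph attention networks. arXiv:2412.16144, 2024.

[5] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.

[6] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

[7] O. I. Cohen. Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions. arXiv:2609.06327, 2026.

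[8] S. Brody, U. Alon, E. Yahav. How attentive are graph attention networks? ICLR, 2022.

[9] E. M. Bronshtein. ε-entropy of convex sets and functions. Siberian Math. J. 17, 1976.

[10] M. S. Birman, M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik 73, 1967.

[11] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput. 22, 1993.

[12] A. Yehudayoff. Pointer chasing via triangular discrimination. Combin. Probab. Comput. 29, 2020.

[13] X. Mao, G. Yang, J. Zhang. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. ITCS, 2025.

[14] D. Nanongkai, A. Das Sarma, G. Pandurangan. A tight lower bound on distributed random walk computation. arXiv:1102.2906, 2011.

[15] K.-M. Chung, K.-Y. Ho, X. Sun. On the hardness of massively parallel computation. SPAA, 2020.

[16] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput. 17, 1988.

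## Appendix A: Supporting Lemmas

The first lemma is classical [9, 10]. We include a proof to make the encoder explicit.

**Lemma 1 (Coding a convex function).** *Let $g:[0,1]\to[0,1]$ be convex and 1-Lipschitz, and let $0<\eta\le1$. Then $O(\eta^{-1/2})$ bits determine a function within $2\eta$ of $g$ everywhere.*

*Proof.* For a dyadic interval $J=[s_-,s_+]$, let
$$e(J)=|J|\,\big(g'_{\rm left}(s_+)-g'_{\rm right}(s_-)\big)/\eta.$$
On $J$, the function $g$ is within $\eta e(J)$ of its chord. The slope of $g$ increases by at most 2 in total, so the values $e(J)$ at depth $k$ sum to at most $2^{1-k}/\eta$.

Start from $[0,1]$ and bisect every interval with $e(J)>1$. Send the shape of the resulting finite tree and the integers $\lfloor g/\eta\rfloor$ at 0 and 1. For each bisected interval, send the integer $\lfloor g/\eta\rfloor$ at its midpoint as a difference from the rounded average of the integers at its ends. This difference has size at most $e(J)+2$. With a prefix code, the interval costs $O(\log(1+e(J)))$ bits, including its share of the tree.

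By Jensen's inequality, depth $k$ costs $O(2^k\log(1+2^{1-2k}/\eta))$ bits. Put $k_0=\lceil\log\eta^{-1/2}\rceil$. The cost is $O(2^k(k_0-k+1))$ for $k\le k_0$ and $O(2^{-k}/\eta)$ for $k>k_0$. The total is $O(\eta^{-1/2})$. Linear interpolation of the transmitted values, multiplied by $\eta$, has error at most $2\eta$. ∎

The next lemma recovers one neighbor's value from a second difference across its kink.

**Lemma 2 (Lookup with three heads).** *Let $q\le1/(14\sqrt\epsilon)$ and $M=\beta^{-1}\ln(3q/\epsilon)$. Suppose that a node has $q$ active neighbors, with addresses $x\in[q]$ and values $z_x\in\{0,1\}^D$, and at most $q$ other neighbors. Three heads of width $D$ let it recover $z_x$, for any $x$ of its choice, in every $\epsilon$-execution. The key scores lie in $[-M,2]$ and do not depend on the chosen address.*

*Proof.* Put $y_x=1+x/q$. Give active neighbor $x$ the key score $v_x=(\ln y_x)/(1-\beta)$, and give the other neighbors $-M$. For $y\in[1,3]$, use the query $u=-(\ln y)/(1-\beta)$. Then
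$$\kappa(u+v_x)=e^u\,w_x\max\{y_x,y\},\qquad w_x=y_x^{\beta/(1-\beta)}\in[1,2].$$
The active weights sum to at least $qe^u$, and each other weight is at most $3e^ue^{-\beta M}$. The other neighbors therefore receive attention at most $\epsilon$ in total. Hence the perturbed output is within $2\epsilon$ of $F(y)/G(y)$, where
$$F(y)=\sum_xw_x\max\{y_x,y\}\,z_x,\qquad G(y)=\sum_xw_x\max\{y_x,y\}\le6q.$$
The function $G$ is known, so the node learns $F(y)$ to within $12q\epsilon$ in each coordinate.

Use the three heads at $y=y_x-1/q$, $y_x$ and $y_x+1/q$. On this interval, every term of $F$ except the one with address $x$ is affine. Thus
$$F(y_x-1/q)-2F(y_x)+F(y_x+1/q)=w_xz_x/q.$$
This gives $z_x$ with error at most $48q^2\epsilon<1/4$, and rounding recovers it. ∎

**The chain problem.** Alice holds $k$ tables $a=(a_1,\dots,a_k)$, each with $q$ entries $a_{t,x}\in\{0,1\}^D$. Bob holds tables $b$ of the same shape. Given a function $H$ from bit strings to $[q]$, define
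$$x_1=1,\qquad \bar a_t=a_{t,x_t},\qquad \bar b_t=b_{t,x_t},\qquad x_{t+1}=H(\bar a_1,\bar b_1,\dots,\bar a_t,\bar b_t).$$
Alice must output $(\bar a_1,\bar b_1,\dots,\bar a_k,\bar b_k)$. In each round, the two parties send messages simultaneously.

**Lemma 3 (Each round saved costs a table).** *There is an absolute constant $C$ with the following property. Let $q\ge2$ be a power of two and $D\ge C\log(kq)$. There is a function $H$, computed by a Boolean circuit of size $\mathrm{poly}(k,q,D)$, such that every protocol with $r<k$ rounds that succeeds with probability at least $2/3$ on uniform inputs satisfies*
$$\mathrm I(a,b;\Pi)\ge(k-r)\,qD/32.$$
*Here $\Pi$ consists of the messages and the public coins.*

*Proof.* Put $K=2000k^5qD$, and take $C$ large enough that
$$8k^2K^2\,2^{-D/2}\le1.\tag{4}$$
This also gives $D\ge\max\{12,\log q\}$, $k2^{-3D/4}\le1/6$ and $k2^{-D/4}\le1/(4k)$.

**Step 1: choosing $H$.** A *start* consists of a stage $t\in[k]$, a string of entries selected before stage $t$, and an address $x_t$. A *row* consists of an input $a$ and sets $S_s\subseteq[q]$ for $t<s\le k$. A *column* consists of an input $b$ and sets $S'_s$ of the same kind.

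Given a start, a row and a column, continue the chain from stage $t$. Let $t'$ be the first $s>t$ with $x_s\notin S_s\cup S'_s$, or let $t'=k$ if there is none. Define
$$
Y=\sum_{s=t+1}^{t'}\Big(\mathbf 1[x_s\in S_s\cup S'_s]-\frac{|S_s|+|S'_s|}q\Big)\in[-2k,k].\tag{5}
$$
A *test* consists of a start, $K$ rows with distinct entries $a_{t,x_t}$, and $K$ columns with distinct entries $b_{t,x_t}$. We say that $H$ passes the test if the average of $Y$ over the $K^2$ pairs is at most $1/(8k)$.

Let $H$ be uniformly random. Different pairs evaluate $H$ on disjoint sets of strings, so their values of $Y$ are independent. For one pair, $x_s$ is uniform given the earlier addresses, and those addresses determine whether $s\le t'$. Hence $\mathbb EY\le0$. By Hoeffding's inequality, a test fails with probability at most $\exp(-K^2/(288k^4))$.

The number of tests is at most
$$kq\,2^{2kD}\,2^{2Kkq(D+1)}\le2^{6KkqD}.$$
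By the choice of $K$ and a union bound, some $H$ passes all of them.

A test makes at most $kK^2$ adaptive evaluations of $H$. Its failure probability is therefore the same for any $kK^2$-wise independent family. So $H$ can be taken to be a polynomial of degree less than $kK^2$ over $\mathbb F_{2^{2kD+1}}$, with input strings encoded injectively and the output truncated to $\log q$ bits. Fix such an $H$.

**Step 2: revealing the tables.** Fix a protocol. We define histories $\mathcal F_1,\dots,\mathcal F_k$, beginning with the public coins as $\mathcal F_1$.

An entry of $a_t$ or $b_t$ is *exposed* if its actual value has conditional probability greater than $2^{-3D/4}$ given $\mathcal F_t$. Let $S_t$ and $S'_t$ be the sets of exposed addresses in $a_t$ and $b_t$. Stage $t$ is *fresh* if $x_t\notin S_t\cup S'_t$. To form $\mathcal F_{t+1}$, append both tables $a_t,b_t$ to $\mathcal F_t$. If stage $t$ is fresh, also append the next round of messages, provided one remains.

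Given the items before it, each appended table or message is a function of one party's input and private coins. The two parties' data therefore remain independent given $\mathcal F_t$. The history $\mathcal F_t$ determines $x_t$, and it is a function of $(\Pi,a_{<t},b_{<t})$. Also $S_1=S'_1=\emptyset$, so stage 1 is fresh.

Let $Z$ be the number of stages that are not fresh. If $Z<k-r$, there is an $(r+1)$-th fresh stage $t$, and $\mathcal F_t$ contains the whole transcript. Given any such history, Alice's output is independent of $b$. The probability that $\bar b_t$ is unexposed and that she outputs it is then at most $2^{-3D/4}$. A union bound over $t$ gives $\Pr[Z\ge k-r]\ge2/3-1/6$. Hence
$$\mathbb EZ\ge(k-r)/2.\tag{6}$$

**Step 3: few entries are exposed.** Let $\pi$ be the conditional law of one entry given $\mathcal F_t$, and put $\pi_0=2^{-D}$. Its relative entropy from the uniform law, in nats, is
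$$\sum_y\Big(\pi(y)\ln\frac{\pi(y)}{\pi_0}-\pi(y)+\pi_0\Big).$$
Every term is nonnegative. An exposed value $y$ contributes at least $\pi(y)(D\ln2/4-1)\ge\pi(y)D\ln2/8$. Thus an entry is exposed with probability at most $8/D$ times its mutual information with $\mathcal F_t$.

The entries are independent, so their mutual informations with $\mathcal F_t$ sum to at most $\mathrm I(a_t,b_t;\mathcal F_t)$. Independence of the tables and the chain rule give
$$
\sum_t\mathbb E(|S_t|+|S'_t|)\le\frac8D\sum_t\mathrm I(a_t,b_t;\Pi,a_{<t},b_{<t})=\frac8D\,\mathrm I(a,b;\Pi).\tag{7}
$$

**Step 4: the chain does not favor exposed entries.** For a fresh stage $t$, let $Y_t$ be the sum (5) formed with the actual addresses and exposed sets. The intervals $(t,t']$ of the fresh stages partition $\{2,\dots,k\}$. Therefore
$$
Z-\frac1q\sum_t(|S_t|+|S'_t|)=\sum_t\mathbf 1[t\text{ fresh}]\,Y_t.\tag{8}
$$

Fix $t$ and a value of $\mathcal F_t$. This fixes a start. For $s>t$, let $S^*_s$ be the set of addresses in $a_s$ that are exposed when we condition on $\mathcal F_t$, on $a_t,\dots,a_{s-1}$ and on Alice's next message, if any. These sets depend only on Alice's data, and together with $a$ they form a row. Define Bob's column in the same way.

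Suppose that $t$ is fresh and $t<s\le t'$. Then $\mathcal F_s$ adds only functions of Bob's data to the conditioning that defines $S^*_s$. Hence $S_s=S^*_s$, and likewise for Bob. So $Y_t$ equals the value (5) for this row and column.

Freshness of $t$ is the intersection of two independent events: that $\bar a_t$ is unexposed, and that $\bar b_t$ is unexposed. If either has probability below $2^{-D/4}$, then
$$\mathbb E\big[\mathbf 1[t\text{ fresh}]Y_t\mid\mathcal F_t\big]\le k2^{-D/4}\le1/(4k).$$

Otherwise, condition on both events. The row and column remain independent, and each value of $\bar a_t$ or $\bar b_t$ has probability at most $2^{-D/2}$. Draw $K$ rows and $K$ columns independently from these laws. They form a test except with probability at most $K^22^{-D/2}$, and every pair has the law of the actual row and column. Since $H$ passes all tests, (4) gives
$$\mathbb E[Y_t\mid\mathcal F_t,\ t\text{ fresh}]\le\frac1{8k}+kK^22^{-D/2}\le\frac1{4k}.$$

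In both cases, stage $t$ contributes at most $1/(4k)$ to the expectation of (8). Combining this with (6) and (7),
$$\frac{k-r}2\le\frac{8\,\mathrm I(a,b;\Pi)}{qD}+\frac14.$$
The lemma follows because $k-r\ge1$. ∎

**Lemma 4 (From steps to rounds).** *Suppose that only two hospitals, Alice and Bob, have inputs, that these inputs are independent, and that the two are at distance $\delta$. For every $T$-step protocol, there is a two-party protocol with $r=\lfloor T/\delta\rfloor$ rounds in which Alice has the same output. Its transcript carries no more information about the inputs than the network transcript.*

*Proof.* Make the coins of the other hospitals public, and divide the steps into blocks of length $\delta$. A message that Bob sends at step $\sigma$ cannot affect Alice before the end of step $\sigma+\delta-1$. By simulating the other hospitals, Alice can therefore compute all her messages in block $t$ from Bob's messages in earlier blocks. The same holds for Bob.

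In round $t$, each party sends all its messages of block $t$. Since $T\le(r+1)\delta-1$, Alice's output uses only Bob's first $r$ blocks.

Given the network transcript and the original public coins, the private data of different hospitals are independent. Revealing the other hospitals' coins thus adds no information about the inputs. ∎

## Appendix B: Proofs of the Theorems

### Proof of Theorem 1

A flag bit handles the empty set. Otherwise, use (2). Each coordinate of $g$ is convex and 1-Lipschitz, with values in $[0,1]$. For nonnegative arguments,
$$
\|\Gamma(\xi,\zeta)-\Gamma(\xi',\zeta')\|_\infty\le|\xi-\xi'|+|\zeta-\zeta'|,\qquad
\Gamma_0(\xi,\zeta)\ge\frac{\xi+\zeta}2.\tag{9}
$$

Put $\eta=\theta/6$. Round $\ln P$ and $\ln Q$ down to multiples of $\eta$, which gives $\hat P\in[(1-\eta)P,P]$ and $\hat Q\in[(1-\eta)Q,Q]$. Both logarithms have absolute value at most $\Lambda+\ln n$, so this takes $O(\log((2+\Lambda+\ln n)/\eta))$ bits. Encode the $d'+1$ coordinates of $g$ by Lemma 1, and call the result $\hat g$.

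For a query $u$, put $\xi=Pe^{\beta u}$ and $\zeta=Qe^u$. Define $\hat\xi,\hat\zeta$ in the same way from $\hat P,\hat Q$. Decode
$$\hat s=\hat\zeta/(\hat\xi+\hat\zeta),\qquad\hat N(u)=(\hat\xi+\hat\zeta)\,\hat g(\hat s).$$
By homogeneity and (9),
$$\|\hat N(u)-N(u)\|_\infty\le2\eta(\hat\xi+\hat\zeta)+\eta(\xi+\zeta)\le6\eta N_0(u)=\theta N_0(u).$$
If $u$ is known, send $g(\hat s)$ to accuracy $\eta$ in place of $\hat g$. ∎

### Proof of Theorem 2

**Upper bound.** Algorithm 1 has $\min\{L,r\}$ phases. Step 1 uses only states of layer $\ell$, and step 2 uses only those states and the result of step 1. So every message can be formed when it is required.

For one head at a shared node, let $N$ be the total contribution of all neighbors, formed from the states that the algorithm has computed. Let $\hat N$ be the decoded total. Summing (3) gives $\|\hat N-N\|_\infty\le\theta N_0$. Since $0\le N_c\le N_0$ for every coordinate $c$,
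$$\Big|\frac{\hat N_c}{\hat N_0}-\frac{N_c}{N_0}\Big|\le\frac{2\theta}{1-\theta}\le\epsilon.$$
The heads at patient nodes are evaluated exactly, and all hospitals decode the same messages in the same way. Their outputs therefore belong to one $\epsilon$-execution.

Under the hypotheses, the scale factors cost $O(\log(1/\epsilon))$ bits per head. For each hospital and shared node, a layer costs $O(d\log(1/\epsilon))$ bits with point summaries and $O(d/\sqrt\epsilon)$ bits with full summaries. Full summaries are used in $(L-r)_+$ layers. Each of the $m$ hospitals' messages crosses $m-1$ links, which gives the stated bound.

**Setting for the lower bounds.** There is one shared node, the *hub*. It attends to all patients, and each patient attends only to it. Patients are placed only at two hospitals, Alice and Bob, at distance $\delta$. The number of bits sent is at least the mutual information between the records and the transcript, so it suffices to bound the latter.

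**The term $Ld\log(1/\epsilon)$.** Give Bob one patient and Alice none. The record consists of $Ld$ independent uniform multiples of $3\epsilon$ in $[0,1]$. In each layer, the hub reads $d$ of them, rounds to the grid and stores the result. In every $\epsilon$-execution, its final state is the whole record. Alice must output this state, so Fano's inequality gives $\Omega(Ld\log(1/\epsilon))$ bits.

**The term $(L-r)d/\sqrt\epsilon$.** Let $r<L$, $k=L$ and $D=\lfloor d/6\rfloor$. Let $q$ be the largest power of two not exceeding $1/(14\sqrt\epsilon)$. For suitable $\epsilon_0$ and $C_0$, we have $2\le q\le n$ and $D\ge C\log(kq)$. Take $H$ from Lemma 3.

Give each of the two hospitals $q$ patients. Alice's patient $x$ stores its address, its hospital and $(a_{t,x})_{t\le k}$. Bob's patients store $b$ in the same way. Patient states never change.

Before layer $t$, the hub stores $(\bar a_s,\bar b_s)_{s<t}$, from which it computes $x_t$. It applies Lemma 2 twice, once with each hospital's patients active. It then appends $\bar a_t$ and $\bar b_t$ to its state. The width used is $6D\le d$. Assumption 1 holds for small $\epsilon_0$, because $M=O(\beta^{-1}\epsilon^{-1/3})$ whenever $q\le n$.

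In every $\epsilon$-execution, the hub's final state solves the chain problem. Lemmas 3 and 4 give the bound
$$(L-r)qD/32=\Omega\big((L-r)d/\sqrt\epsilon\big).$$
The larger of the two lower bounds is at least half their sum, which proves (a).

**Part (b).** Use the same records and the same $D$, now with $k=\lceil L/2\rceil$ and with $q$ the largest power of two not exceeding $n$. Every patient knows $x_1=1$.

Suppose that the patients know $x_t$ before layer $2t-1$. In that layer, the hub uses two heads with query 0. In the first head, Alice's patient $x_t$ has key score 0 and value $\bar a_t$, and all other patients have key score $-M$, where $M=\beta^{-1}\ln(3q/\epsilon)$. These other patients receive attention at most $2qe^{-\beta M}\le\epsilon$ in total. The hub therefore recovers $\bar a_t$ by rounding. The second head gives $\bar b_t$ in the same way.

If $t<k$, the patients read the $\log q\le d$ bits of $x_{t+1}$ from the hub in layer $2t$. The chain is complete at layer $2k-1\le L$. Lemmas 3 and 4 show that the transcript carries at least
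$$(k-r)qD/32=\Omega\big((\lceil L/2\rceil-r)dn\big)$$
bits of information about the records.

All node-wise maps in these instances consist of linear combinations, lookups in tables of polynomial size, rounding with a margin, and the circuit for $H$. They can therefore be realized by ReLU networks of size $\mathrm{poly}(L,d,n)$. ∎

### Proof of Proposition 3

In the first additional exchange, each hospital includes its exact $N(u)$ and $N'(u)$ at the realized queries, for all layers. Every hospital can then differentiate the update of a shared node with respect to shared states. The owner of a patient can also differentiate it with respect to that patient's state.

Call the derivative of the loss with respect to a state its *adjoint*. Suppose that the shared adjoints of layers above $\ell$ are known to all, and that the patient adjoints of layers $\ell$ and above are known to their owners. This holds for $\ell=L$.

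A shared adjoint at layer $j<L$ is a term through the shared nodes of layer $j+1$, plus one term per hospital through its patients at layer $j+1$. At $j=L$, it is the sum of the derivatives of the local losses. The hospitals' terms for $j=\ell$ and $j=\ell-1$ are therefore already available. One exchange gives the shared adjoints of both layers. The owners then obtain the patient adjoints of layers $\ell-1$ and $\ell-2$, as far as these layers exist. This restores the hypothesis with $\ell-2$ in place of $\ell$.

After $\lceil L/2\rceil$ exchanges, the adjoints of layers $1,\dots,L$ are known. A use of a parameter at a patient, or on a patient's edge, is differentiated by the owner. Every other use is differentiated by all hospitals and weighted by $1/m$. These contributions sum to the gradient. ∎

### Proof of Corollary 4

The middle row of Table 2 is Theorem 2, whose lower bounds use zero type offsets.

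For the smoothed score, the maximum in (2) becomes a sum. Then (9) still holds and $g$ is affine. Sending $g(0)$ and $g(1)$ to accuracy $\eta$ gives a full summary of $O(d'\log(1/\epsilon))$ bits, and Algorithm 1 yields the upper bound. The one-patient instance gives the matching lower bound.

For GATv2 and dot-product attention, use the chain problem with $k=L$ and with $q$, $D$ and $M$ as in part (b). Label each patient by the bits of its hospital and address. Let the score be $-M$ times the Hamming distance between this label and the label that the hub wants.

Up to an additive constant, this score is a scaled dot product of $\pm1$ vectors. It is also a GATv2 score, because
$$|y|=\frac{\mathrm{LeakyReLU}(y)+\mathrm{LeakyReLU}(-y)}{1-\beta}.$$
Its size is $O(M\log q)=O(\beta^{-1}\epsilon^{-2/3})$, which is below $1/\epsilon$ for small $\epsilon_0$.

The wanted patient receives attention at least $1-\epsilon$, so two heads advance the chain by one stage in every layer. Lemmas 3 and 4 give $\Omega((L-r)dn)$ bits. ∎
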